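# Aspiration-based Perturbed Learning Automata Can Select the Worst Nash Equilibria of Load-Balancing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-based perturbed learning automata (APLA) were proposed by Chasparis to steer payoff-based learning towards efficient Nash equilibria. One application is the pinning of threads to $m$ identical CPU cores, where every pure equilibrium is within a factor $2m/(m+1)$ of the optimal makespan. We ask how far equilibrium selection can improve this factor, in the limit of rare trembles and then small step size, under sufficiently small measurement noise.

For APLA with a large aspiration slope and a small reinforcement floor, no improvement is possible. For every $m\ge2$ we construct games in which, once the slope is large enough and the floor small enough, *all* stochastically stable assignments are arbitrarily close to the factor $2m/(m+1)$.

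We then consider general positive, continuous and monotone aspiration factors. Suppose a factor makes the payoff-dominant equilibrium the unique minimum-resistance state of every symmetric $2\times2$ coordination game whose payoffs and relative deviation losses exceed $\kappa$. Then, in some load-balancing game, it loses a factor $3/2-O(\kappa)$ for $m\ge3$, and $4/3-O(\kappa)$ for $m=2$. In contrast, we design a factor whose stable assignments are within $4/3$ of the optimum for every $m$, and optimal for $m=2$. It requires the common core speed and a sufficiently small cutoff parameter.

**Keywords:** learning automata, equilibrium selection, load balancing, price of anarchy, stochastic stability

## 1 Introduction

A distributed learning rule for an allocation problem should reach an equilibrium, and it should prefer good equilibria to bad ones. Chasparis [1] pursues both goals by adding an aspiration factor to perturbed learning automata (PLA). An action that pays less than the player's running average is then reinforced only weakly. In the Stag-Hunt game, this shifts the long-run outcome to the payoff-dominant equilibrium.

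The engineering application in [1] is a load-balancing game in which threads choose cores and measure their own running speeds. The guarantee given there [1, Proposition 5] is the classical bound for an arbitrary pure equilibrium, so it makes no use of selection. One would hope that selection improves it, as it does for logit dynamics [7, 8].

This paper shows that the bound cannot be improved for APLA, and that the obstacle is the mechanism that succeeds in the Stag-Hunt game. Under strong aspiration, the difficulty of adopting a worse action depends only on the player's current utility, and it increases with that utility. An equilibrium is therefore about as stable as the slowest thread able to upset it. That thread is a light one, and light threads run fastest when the heavy threads are crowded onto one core. We also show that a different aspiration factor, within the same algorithm, does improve the bound.

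Section 2 describes the dynamics, and Section 3 discusses related work and our contributions. Sections 4 and 5 introduce load-balancing games and the stochastic-stability tools. Section 6 proves the tight lower bound for APLA, Section 7 treats general payoff-dominant factors, and Section 8 gives the improved factor. Section 9 concludes. The probabilistic proofs are in the appendices.

**Notation:**

- $e_k$ is the $k$th unit vector, and $y_+=\max\{y,0\}$.
- $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ is the set of action profiles, and $u_i>0$ is the utility of player $i$.
- A *move* $\alpha\to\alpha'$ changes the action of exactly one player. It is *free* if that player's utility does not decrease, and *costly* otherwise.

## 2 Aspiration-based Perturbed Learning Automata

### 2.1 Algorithm

Each player $i$ keeps a mixed strategy $x_i$ and an aspiration level $\rho_i$. In every round, each player performs the following steps.

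1. *Action update.* Independently of the others, draw $\alpha_i$ from $x_i$ with probability $1-\lambda$, and uniformly with probability $\lambda$ (a *tremble*).
2. *Evaluation.* Measure $\tilde u_i=u_i(\alpha)+\upsilon_i$.
3. *Strategy update.* Set $x_i\leftarrow x_i+\epsilon\,\phi(\tilde u_i,\rho_i)\,(e_{\alpha_i}-x_i)$.
4. *Aspiration update.* Set $\rho_i\leftarrow\rho_i+\epsilon\nu\,(\tilde u_i-\rho_i)$.

As in [1], $\nu=\nu(\epsilon)>0$ tends to $0$ with $\epsilon$. The noise vectors are i.i.d. over time and independent of the action draws. Their entries lie in $[-\bar\upsilon,\bar\upsilon]$, and $\bar\upsilon=0$ is allowed.

### 2.2 Aspiration factors

PLA uses $\phi(u,\rho)=u$. APLA, with *slope* $\zeta>0$ and *floor* $h>0$, uses

$$
\phi(u,\rho)=\begin{cases}u,&u\ge\rho,\\ \max\{h,\;u-\zeta(\rho-u)\},&u<\rho.\end{cases}
$$

The possibility of other shapes is raised in [1]. We allow the following class.

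**Definition 1 (Admissible factor).** A factor $\phi$ is *admissible* for a game if:

- it is positive, continuous and nondecreasing in its first argument on $I\times I$, for some open interval $I$ containing all utilities of the game;
- $\phi(b,a)<\phi(a,a)$ whenever $b<a$ are utilities of the game.

PLA is always admissible. APLA is admissible when $h$ is below the smallest utility, as assumed in [1].

We fix a compact interval $J\subset I$ that contains all utilities in its interior, and initialize the aspirations in $J$. We take $\bar\upsilon$ small enough that all measurements lie in $J$. We take $\epsilon$ small enough that $\epsilon\nu<1$ and $\epsilon\phi<1$ on $J\times J$. The minimum of $\phi$ on $J\times J$ is denoted by $\underline\phi$.

## 3 Related work and contributions

### 3.1 Related work

*Learning automata.* Stochastic stability of PLA and APLA is studied in [1, 2, 3]. The reduction to a finite Markov chain used there goes back to Karandikar et al. [11]. Exponential bounds on the absorption probabilities of linear learning schemes go back to Norman [12], and Appendix C uses the same kind of test function. We use the tree formula of Freidlin and Wentzell [13], and our step-by-step comparisons are in the spirit of Ellison [14].

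*Selfish load balancing.* The bound $2m/(m+1)$ for pure equilibria is due to Finn and Horowitz [4]; see also [5]. It is attained by placing two heavy tasks on one core and balancing the others. Our bad assignments have this classical shape, and the difficulty lies in making them the only stable ones. Feldman, Snappir and Tamir [10] obtain the same ratio for best-response dynamics under local scheduling rules, starting from an adversarial assignment. Our statements do not depend on the initial state.

*Efficiency of stochastically stable states.* Chung et al. [6] introduced the price of stochastic anarchy and studied imitation dynamics on unrelated machines. For asynchronous logit dynamics on identical machines, Asadpour and Saberi [7] bounded the makespan ratio of the potential minimizers by $3/2$. Mamageishvili and Penna [8] placed it between $7/6$ and $4/3$. Penna [9] showed that logit dynamics with independent revisions can make every assignment stable, including very poor ones that are not equilibria. To our knowledge, no tight bound was known for learning automata, for which [1] analyzes one example with four tasks.

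### 3.2 Contributions

All statements concern identical cores and sufficiently small noise, with $\lambda\downarrow0$ followed by $\epsilon\downarrow0$.

- **(C1)** For every $m\ge2$, the factor $2m/(m+1)$ is sharp for APLA with sufficiently large $\zeta$ and small $h$. This holds even for the best stable assignment (Theorem 1 and Corollary 1).
- **(C2)** Every admissible factor that is $\kappa$-payoff-dominant (Definition 3) loses a factor $3/2-O(\kappa)$ for $m\ge3$, and $4/3-O(\kappa)$ for $m=2$. For small $\kappa$, plain PLA is optimal on the same games (Theorem 2).
- **(C3)** A different factor, with a sufficiently small cutoff, selects maximizers of the product of the loads. Its ratio is at most $4/3$ for all $m$, and $1$ for $m=2$ (Theorem 3).

These results need exact transition exponents. We derive them in Lemma 2, because they differ from the approximations in [1].

## 4 Load-Balancing Games

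There are $n$ tasks with weights $w_i>0$, and $m\ge2$ identical cores whose speed is normalized to $1$. Task $i$ chooses a core $\alpha_i$. The load of core $j$ and the utility of task $i$ are

$$
\ell_j(\alpha)=\sum_{i:\,\alpha_i=j}w_i,\qquad u_i(\alpha)=\frac{w_i}{\ell_{\alpha_i}(\alpha)}.
$$

The *makespan* is $L(\alpha)=\max_j\ell_j(\alpha)$, and its minimum over $\mathcal A$ is $L^*$. We write $\underline\ell=\min_j\ell_j$.

The *remainder* of task $i$ is $\ell_{\alpha_i}-w_i$, the weight of the other tasks on its core. A move of $i$ to core $k$ is free exactly when $\ell_k$ is at most the remainder of $i$. An assignment is a Nash equilibrium exactly when all remainders are at most $\underline\ell$. Free moves do not increase $\sum_j\ell_j^2$, and strict improvements decrease it.

**Proposition 1 ([4]; [5, Theorem 20.5]).** *Every pure Nash equilibrium satisfies $L(\alpha)\le\frac{2m}{m+1}L^*$.*

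## 5 Stochastic Stability Background

Throughout this section, $\phi$ is admissible for the game considered.

### 5.1 The finite Markov chain

Consider a move $\alpha\to\alpha'$ of player $j$. Suppose that play has settled on $\alpha$, that $j$ trembles once to $\alpha_j'$, and that nobody trembles again. Let $\breve P_{\alpha\alpha'}$ be the probability that $\alpha'$ is eventually repeated forever.

Let $\hat P$ be the stochastic matrix on $\mathcal A$ with $\hat P_{\alpha\alpha'}=\breve P_{\alpha\alpha'}/(n|\mathcal A_j|)$ on moves, and with no other off-diagonal entries. The following is [1, Theorem 1] for general factors.

**Proposition 2 (Rare trembles).** *The chain $\hat P$ is irreducible. As $\lambda\downarrow0$, the law of the action profile under any invariant measure of the dynamics converges to the stationary distribution $\hat\pi$ of $\hat P$.*

*Proof.* See Appendix A. ∎

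### 5.2 Resistance

For $0<q<p$ and $0<x<1$, let $\theta(x)$ be the unique positive solution of

$$
x\,e^{\theta q(1-x)}+(1-x)\,e^{-\theta px}=1. \tag{1}
$$

Define $V(p,q)=\int_0^1\theta(x)\,dx$, and $V(p,p)=0$.

**Lemma 1 (Properties of $V$).** *The function $V$ is finite and continuous on $\{0<q\le p\}$. It is strictly increasing in $p$ and strictly decreasing in $q$. Moreover,*

$$
V(p,q)=\frac{V(1,q/p)}{p},\qquad \lim_{q\downarrow0}q\,V(p,q)=\frac{\pi^2}{6}.
$$

*Proof.* See Appendix B. ∎

Suppose a move $\alpha\to\alpha'$ changes the mover's utility from $a$ to $b$. Its *resistance* is

$$
r_{\alpha\alpha'}=r(a,b)=\begin{cases}0,&b\ge a,\\ V\big(\phi(a,a),\phi(b,a)\big)>0,&b<a.\end{cases}
$$

**Lemma 2 (One-step transition probability).** *Every free move satisfies $\breve P_{\alpha\alpha'}\ge\epsilon\underline\phi$. For every $\delta>0$ and all sufficiently small $\bar\upsilon$, every move satisfies*

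$$
\limsup_{\epsilon\downarrow0}\big|\epsilon\log\breve P_{\alpha\alpha'}+r_{\alpha\alpha'}\big|\le\delta.
$$

*Proof.* See Appendix C. ∎

The first statement is incompatible with [1, Lemma 6], which gives better replies an exponentially small probability. That expression is the probability of a single path, on which the new action is repeated without interruption. We therefore do not use the aspiration action-functional derived from it. For costly moves with $\phi(b,a)=h$, the exponent $\pi^2/(6h)$ of [1, Lemma 7] is the leading term of $V(a,h)$ as $h\downarrow0$. The remaining dependence on $a$ decides the selection below.

### 5.3 Stochastically stable states

An *$\alpha$-tree* is a spanning tree of moves on $\mathcal A$, directed towards $\alpha$. Its resistance is the sum of the resistances of its moves.

**Definition 2 (Stable profiles).** Let $W(\alpha)$ be the least resistance of an $\alpha$-tree, minus the least resistance of a tree with any root. The *stable* profiles form the set $\mathcal S^*=\{\alpha:W(\alpha)=0\}$.

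By the tree formula [13, Chapter 6, Lemma 3.1], the stationary probability of $\alpha$ in an irreducible finite chain is proportional to the sum, over $\alpha$-trees, of the products of their transition probabilities. Together with Lemma 2, this gives

$$
\lim_{\epsilon\downarrow0}\hat\pi(\mathcal S^*)=1
$$

for every fixed, sufficiently small $\bar\upsilon$. Our makespan bounds hold for every element of $\mathcal S^*$. They therefore describe the assignments that are played almost all of the time.

For $\xi\ge0$, let $E_\xi$ be the set of moves $\alpha\to\alpha'$ with $W(\alpha)+r_{\alpha\alpha'}\le\xi$. Let $r_{\min}$ be the least resistance of a costly move.

**Lemma 3 (Cycles).**

*(a) Every move in $E_\xi$ lies on a directed cycle in $E_\xi$. In particular, $W(\alpha')\le W(\alpha)+r_{\alpha\alpha'}$ for every move.*

*(b) In a load-balancing game, every $\alpha$ with $W(\alpha)<r_{\min}$ is a Nash equilibrium.*

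*Proof.* (a) Consider the chain that makes each move with probability $e^{-r_{\alpha\alpha'}/\epsilon}/|\mathcal A|$. By the tree formula, its stationary flow along a move is $e^{-(W(\alpha)+r_{\alpha\alpha'}+o(1))/\epsilon}$.

Given $\alpha\to\alpha'$ in $E_\xi$, let $C$ be the set of profiles reachable from $\alpha'$ within $E_\xi$. If $\alpha\notin C$, the flow into $C$ is exponentially larger than the flow out of $C$, contradicting stationarity. For the last assertion, take $\xi=W(\alpha)+r_{\alpha\alpha'}$ and note that $\alpha'$ has an outgoing move in $E_\xi$.

(b) For $\xi=W(\alpha)$, all moves in $E_\xi$ are free. By (a), a strict improvement from $\alpha$ would lie on a cycle of free moves. The monotonicity of $\sum_j\ell_j^2$ excludes this. ∎

## 6 A Tight Lower Bound for APLA

### 6.1 The game

Let $m\ge3$ and $N\ge4m$ be integers. The game $\Gamma_{m,N}$ has $m$ cores and the following tasks.

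| Tasks | Number | Weight |
|---|---|---|
| $X$-tasks | $2$ | $3N-4$ |
| $Y$-tasks | $2$ | $2N-2$ |
| the task $Z$ | $1$ | $N$ |
| units | $(3m-8)N+4$ | $1$ |

The total weight is $T=3Nm+3N-8$.

**Theorem 1 (Worst-case selection).** *There is $h_0=h_0(m,N)>0$ such that, under APLA with $\zeta\ge T$ and $0<h\le h_0$, every stable assignment $\alpha$ of $\Gamma_{m,N}$ places both $X$-tasks on one core and satisfies*

$$
\frac{L(\alpha)}{L^*}\ \ge\ \frac{2m}{m+1}-\frac4N .
$$

We will show that moves of $Z$ successively create the pairs $YY$, $XY$ and $XX$, and that $Z$ runs fastest in the last configuration. Moves of units have lower resistance, but a single one cannot dislodge any other task.

### 6.2 Three technical lemmas

Call the $X$- and $Y$-tasks *heavy*, and call these four tasks together with $Z$ *large*. The *layout* of an assignment is its restriction to the large tasks. Let $\beta_j$ be the weight of the large tasks on core $j$.

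A layout is *regular* if every core has at most two large tasks, and at most one core has two heavy tasks. Its *type* is $0$ if there is no heavy pair. The type is $1$, $2$ or $3$ if the heavy pair is $YY$, $XY$ or $XX$, respectively.

An assignment is *settled* if no unit can strictly improve. A core that carries a unit then has load at most $\underline\ell+1$, so

$$
\max\{\beta_j,\underline\ell\}\le\ell_j\le\max\{\beta_j,\underline\ell+1\}\quad\text{for all }j. \tag{2}
$$

**Lemma 4 (Equilibria).** *The Nash equilibria of $\Gamma_{m,N}$ are exactly the settled assignments with a regular layout. Each of them satisfies the following.*

*(a) $\underline\ell\ge3N$.*

*(b) $u_Z=1/3$ if the type is $3$, and $u_Z<1/3$ otherwise.*

*(c) Every heavy task has utility at least $u_Z$.*

*Proof.* An equilibrium is settled. Suppose that one of its cores has at least three large tasks. The lightest of them has remainder at least $4N-4$, so $\underline\ell\ge4N-4$. The total load is then at least

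$$
m(4N-4)+N=T+(m-2)(N-4)>T.
$$

Suppose instead that there are two heavy pairs. The partner of an $X$-task gives $\underline\ell\ge3N-4$, so the total load is at least

$$
10N-12+(m-2)(3N-4)=T+N-4m+4>T.
$$

Hence every equilibrium has a regular layout.

Now take any settled assignment with a regular layout, and put $D=\sum_j(\beta_j-3N)_+$. Single tasks contribute nothing to $D$, and pairs contribute as follows.

| Pair | $XX$ | $XY$ | $YY$ | $XZ$ | $YZ$ |
|---|---|---|---|---|---|
| Contribution | $3N-8$ | $2N-6$ | $N-4$ | $N-4$ | $0$ |

By regularity, $D\le3N-8=T-3Nm$, with equality in type $3$.

If $\underline\ell<3N$, then (2) gives $\ell_j\le\max\{\beta_j,3N\}$, with strict inequality on a least loaded core. Summing gives $T<3Nm+D\le T$, which is impossible. This proves (a).

By (2) and (a), the remainder of a large task is at most

$$
\max\{3N-4,\ \underline\ell+1-N\}\le\underline\ell-4. \tag{3}
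$$

So the assignment is an equilibrium.

In type $3$, the inequalities $\ell_j\ge\max\{\beta_j,3N\}$ sum to an equality. Hence the core of $Z$ has load exactly $3N$. In the other types there are two cases.

- If $Z$ is paired with an $X$-task, its core has load at least $4N-4>3N$.
- Otherwise $D\le2N-6$. Then $\underline\ell=3N$ would give $T\le3Nm+D+m<T$, so $\underline\ell>3N$.

This proves (b).

Finally, a heavy task has weight $w\ge3N/2$ and remainder at most $\underline\ell$. By (a), its utility is at least

$$
\frac{w}{w+\underline\ell}\ \ge\ \frac{3N/2}{3N/2+\underline\ell}\ \ge\ \frac N{\underline\ell}\ \ge\ u_Z. \qquad∎
$$

**Lemma 5 (Rigidity).** *Start from an equilibrium. Make at most one arbitrary move of a unit, followed by any number of free moves of units. In the resulting assignment, no large task has a free move.*

*Proof.* Let $\underline\ell$ be the minimum load of the initial equilibrium. A free move of a unit does not decrease the minimum load. By convexity, it does not increase $\sum_j(\ell_j-\underline\ell-1)_+$ either. The arbitrary move changes each of these quantities by at most $1$.

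By (2), the sum initially equals $\sum_j(\beta_j-\underline\ell-1)_+$. Its $j$th term is always at least $(\beta_j-\underline\ell-1)_+$. Hence, at all times,

$$
\underline\ell-1\le\ell_j\le\max\{\beta_j,\underline\ell+1\}+1.
$$

As in (3), every large task has remainder at most $\underline\ell-3$. This is smaller than every load. ∎

Call a layout of type $0$ *ready* if $Z$ is paired with a $Y$-task. Call a layout of type $1$ or $2$ *ready* if $Z$ is paired with an $X$-task. The *rank* of a regular layout is twice its type, plus one if it is ready.

**Lemma 6 (Progress).** *From every equilibrium of type less than $3$, one move of $Z$ followed by free moves leads to an equilibrium of higher rank.*

*Proof.* It suffices to reach a regular layout of higher rank. Strict improvements of units then lead to a settled assignment, which is an equilibrium by Lemma 4.

If the layout is not ready, move $Z$ to the core of a $Y$-task (in type $0$), or of an $X$-task outside the heavy pair (in types $1$ and $2$). The new layout is regular, has the same type, and is ready.

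If the layout is ready, let $H$ be the partner of $Z$. Choose a task $G$ as follows:

- in type $0$, the $Y$-task other than $H$;
- in type $1$, a task of the pair $YY$;
- in type $2$, the $X$-task of the pair $XY$.

Move $Z$ to the core of $G$, and then move $G$ to the core of $H$. The result is a regular layout of the next type. It remains to check that the second move is free.

In type $0$, once $Z$ has moved, the core of $H$ has load at most $\underline\ell+1-N$ by (2). The remainder of $G$ is at least $\underline\ell+N-(2N-2)=\underline\ell+2-N$.

In types $1$ and $2$, we use $\underline\ell\le T/m\le4N-8/3$, which gives $\underline\ell+1\le4N-2$. Once $Z$ has moved, the core of $H$ therefore has load at most $3N-2$. The task $G$ shares its core with $Z$ and a $Y$-task, so its remainder is at least $3N-2$. ∎

### 6.3 Proof of Theorem 1

*Resistances.* A costly move changes a utility $a=w/\ell$ into $b=w/\ell'$, for integers $\ell<\ell'\le T$. Since $\zeta\ge T$,

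$$
\zeta(a-b)=\zeta b\,\frac{\ell'-\ell}{\ell}\ge b.
$$

Thus $\phi(b,a)=h$, and the move has resistance $R(a):=V(a,h)$. This is strictly increasing in $a$, and $a\in[1/T,1]$. By Lemma 1, we can choose $h_0<1/T$ such that, for $h\le h_0$,

$$
R(1)<2R(1/T)\le2r_{\min}. \tag{4}
$$

*Selection.* Let $\alpha$ be stable. It is an equilibrium by Lemma 3(b). Suppose that its type is less than $3$, and put $\xi=R(u_Z(\alpha))$. By Lemma 4(b), $\xi<R(1/3)$.

Call an equilibrium $\gamma$ *active* if

$$
W(\gamma)+R(u_Z(\gamma))\le\xi.
$$

Then $\alpha$ is active, and no equilibrium of type $3$ is active. Choose an active equilibrium $\gamma$ of maximal rank.

Lemma 6 gives a path from $\gamma$ to an equilibrium $\gamma'$ of higher rank. Its first move lies in $E_\xi$ because $\gamma$ is active. Its other moves are free, so they lie in $E_\xi$ by Lemma 3(a). The same lemma then gives a path in $E_\xi$ from $\gamma'$ back to $\gamma$.

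The layouts of $\gamma$ and $\gamma'$ differ, so this return path contains a first move of a large task. By Lemma 5, that move or an earlier one is costly. Take the last costly move up to and including it, and let $\gamma''$ be its starting point. Then $\gamma''$ has the layout of $\gamma'$. By (4),

$$
W(\gamma'')\le\xi-r_{\min}<r_{\min},
$$

so $\gamma''$ is an equilibrium.

Lemma 5, applied at $\gamma''$, shows that this costly move cannot be made by a unit. It is therefore made by a large task, and its resistance is at least $R(u_Z(\gamma''))$ by Lemma 4(c). Since the move lies in $E_\xi$, the equilibrium $\gamma''$ is active. This contradicts the maximality of the rank of $\gamma$.

*Makespan.* Every stable assignment thus has type $3$, and its makespan is at least $6N-8$. For comparison, take the layout $XZ\,|\,X\,|\,YY$ if $m=3$, and $X\,|\,X\,|\,YZ\,|\,Y$ if $m\ge4$. In both cases every $\beta_j$ is at most $T/m$. Distributing the units then gives $L^*=\lceil T/m\rceil$. Hence

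$$
\frac{L(\alpha)}{L^*}\ \ge\ \frac{6N-8}{3N(m+1)/m+1}\ \ge\ \frac{2m}{m+1}-\frac{10}{3N}. \qquad∎
$$

## 7 The Cost of Payoff Dominance

One might try to avoid Theorem 1 by reshaping the aspiration factor while keeping its behavior in coordination games. This section limits what such a change can achieve. We consider the following games from [1], with $a>c$, $d>b$ and $a>d$.

| | A | B |
|---|---|---|
| **A** | $a,a$ | $b,c$ |
| **B** | $c,b$ | $d,d$ |

**Definition 3 (Payoff-dominant factor).** Let $\kappa>0$. A factor is *$\kappa$-payoff-dominant* if it is admissible and gives $\mathcal S^*=\{(A,A)\}$ in every such game that has payoffs in $(\kappa,1]$, $c<(1-\kappa)a$ and $b<(1-\kappa)d$.

The least resistances of trees rooted at $(A,A)$ and $(B,B)$ are $r(d,b)$ and $r(a,c)$, respectively. A tree with any other root has resistance at least their sum. Hence

$$
\mathcal S^*=\{(A,A)\}\iff r(a,c)>r(d,b). \tag{5}
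$$

A margin $\kappa$ is unavoidable, since $r(a,c)\to0$ as $c\uparrow a$. APLA is $\kappa$-payoff-dominant whenever $h\le\kappa$ and $\zeta\ge1/\kappa$, because the two resistances are then $V(a,h)>V(d,h)$.

**Lemma 7 (Only the current utility matters).** *If $\phi$ is $\kappa$-payoff-dominant, there is a strictly increasing function $R$ such that $r(a,b)=R(a)$ whenever $a\le1$ and $\kappa<b<(1-\kappa)a$.*

*Proof.* Let $(a,b)$ and $(a,c)$ both satisfy these constraints. By (5), $r(a,c)>r(d,b)$ for all $d<a$ close to $a$. Continuity gives $r(a,c)\ge r(a,b)$, and exchanging $b$ and $c$ gives equality. Strict monotonicity now follows from (5). ∎

For $k=1,2,3$, a *$k$-task* is a task of weight $kN+1$. The game $\Gamma'_{2,N}$ has two cores, two 1-tasks and two 2-tasks. For $m\ge3$, the game $\Gamma'_{m,N}$ has $m$ cores, two $k$-tasks for each $k=1,2,3$, and $m-3$ *extra* tasks of weight $4N+2$.

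**Theorem 2 (Payoff dominance forces inefficiency).** *Let $m=2$ and $N\ge1$, or let $m\ge3$ and $N\ge2$, with $N$ an integer.*

*(a) Let $\phi$ be admissible for $\Gamma'_{m,N}$ and $\kappa$-payoff-dominant, with $\kappa\le1/(6N+4)$. Then every stable assignment satisfies*

$$
\frac{L(\alpha)}{L^*}=\frac{4N+2}{3N+2}\quad(m=2),\qquad\qquad \frac{L(\alpha)}{L^*}=\frac{6N+2}{4N+2}\quad(m\ge3).
$$

*(b) Under PLA, for all sufficiently large $N$, every stable assignment of $\Gamma'_{m,N}$ is optimal.*

*Proof.* We first list the equilibria. An extra task weighs as much as the average load. A task sharing its core would have a remainder larger than $\underline\ell$, so extra tasks are alone in equilibrium. We omit their cores from the notation.

If a core has three or more tasks, its lightest task has remainder at least $3N+2$. Another core then has at most one task, and load at most $3N+1$. So in equilibrium every core has exactly two tasks.

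For $m\ge3$, the pair $11$ cannot occur. Its load $2N+2$ is below the remainder $3N+1$ of the partner of a 3-task. Up to relabeling, the following assignments remain:

$$
\begin{aligned}
m=2:&\qquad 12\,|\,12\ \longrightarrow\ 22\,|\,11,\\
m\ge3:&\qquad 13\,|\,13\,|\,22\ \longrightarrow\ 13\,|\,23\,|\,12\ \longrightarrow\ 33\,|\,12\,|\,12.
\end{aligned} \tag{6}
$$

All of them are strict equilibria. The first in each row is perfectly balanced. The last, which we call *worst*, has the ratio stated in (a).

(a) Consider any move from one of these equilibria, changing the mover's utility from $a$ to $b$. The loads at these equilibria are integers not exceeding $6N+2$, so

$$
\frac ba\le\frac{6N+2}{6N+3}<1-\kappa,\qquad b\ge\frac{N+1}{7N+3}>\kappa.
$$

By Lemma 7, the move has resistance $R(a)$.

Put $a_0=(N+1)/(3N+2)$ for $m=2$, and $a_0=(N+1)/(4N+2)$ for $m\ge3$. In every equilibrium that is not worst, the smallest utility is $a_0$, and it is attained by a 1-task. In a worst equilibrium, all utilities exceed $a_0$.

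Each arrow in (6) is realized by two moves. First, a 1-task with utility $a_0$ joins the other pair $12$, the pair $22$, or the pair $23$, respectively. Second, a heaviest task of that pair moves to the core that the 1-task has left. The second move is free, since it lowers the load experienced by the mover by $1$.

Let $\xi=R(a_0)$, and suppose that some stable equilibrium is not worst. The arrow leaving it is a path in $E_\xi$. By Lemma 3(a), the next equilibrium $\gamma$ has an outgoing move in $E_\xi$. All moves from $\gamma$ have resistance at least $\xi$, and more than $\xi$ if $\gamma$ is worst. Hence $W(\gamma)=0$ and $\gamma$ is not worst. Repeating this argument along the row gives a contradiction.

(b) Under PLA, costly moves have resistance $r(a,b)=V(1,b/a)/a$. Every move from a balanced equilibrium has $b/a\le4/5$, and hence resistance at least $V(1,4/5)>0$.

Each arrow in (6) can also be traversed backwards. Move a lightest task of the most loaded core to a least loaded core, and send a 1-task back. The second move is free. The first move has $a\ge1/3$ and raises the load experienced by the mover by exactly $1$. Its resistance therefore tends to $0$ as $N\to\infty$.

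If a suboptimal equilibrium were stable, Lemma 3(a) would give a balanced equilibrium with an incoming, and hence an outgoing, move in $E_\xi$, where $\xi\to0$ as $N\to\infty$. This is impossible for large $N$. ∎

**Corollary 1 (Sharpness for every $m$).** *For every $m\ge2$ and $\delta>0$, there is a game on $m$ identical cores with the following property. Under APLA with all sufficiently large $\zeta$ and sufficiently small $h$, every stable assignment satisfies*

$$
\frac{2m}{m+1}-\delta\ \le\ \frac{L(\alpha)}{L^*}\ \le\ \frac{2m}{m+1}.
$$

*Proof.* The upper bound follows from Lemma 3(b) and Proposition 1. The lower bound follows from Theorem 2(a) for $m=2$, and from Theorem 1 for $m\ge3$. ∎

Up to a rescaling of the weights, $\Gamma'_{2,1}$ is Example 1 of [1], with weights $3/2,3/2,1,1$. Claim 6 there asserts that both classes of equilibria are stable under APLA. By Theorem 2(a), for $\zeta\ge10$ and $h\le1/10$, only the class with the larger makespan is stable.

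## 8 An Aspiration Factor with Ratio 4/3

We now give up payoff dominance and design a factor for the makespan. Let $\Lambda(\alpha)=\prod_j\ell_j(\alpha)$. Suppose that a task of weight $w$ moves from core $j$ to core $k$, and that no core is empty before or after the move. Its utility changes from $a=w/\ell_j$ to $b=w/(\ell_k+w)$, and

$$
\frac{\Lambda(\alpha)}{\Lambda(\alpha')}=\frac{\ell_j\,\ell_k}{(\ell_j-w)(\ell_k+w)}=\frac{1-b}{1-a}. \tag{7}
$$

A task can thus infer the change in $\log\Lambda$ from its own utilities, without knowing any weight or load. It only needs the core speed, in order to normalize its measurements.

For a cutoff $h\in(0,1)$, put $g(u)=-\log\max\{1-u,h\}$. For $u\ge\rho$, let $\phi^\circ(u,\rho)=u$. For $u<\rho$, let $\phi^\circ(u,\rho)$ be the unique $q\in(0,\rho]$ with

$$
V(\rho,q)=g(\rho)-g(u).
$$

By Lemma 1, $V(1,\cdot)$ is a decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$. So $\phi^\circ$ is well defined, positive, continuous and nondecreasing in $u$. It is admissible for a load-balancing game once $h<1-u$ for all utilities $u<1$. Its resistances are then

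$$
r(a,b)=\big(g(a)-g(b)\big)_+ .
$$

**Theorem 3 (Efficient selection).** *Fix a load-balancing game on $m$ identical cores of speed $1$. For all sufficiently small $h$, every stable assignment under $\phi^\circ$ maximizes $\Lambda$ and satisfies $L(\alpha)\le\frac43L^*$. If $m=2$, it is optimal.*

The makespan bound rests on the next lemma. Its proof adapts the exchange argument that Mamageishvili and Penna [8] gave for the sum of squared loads.

**Lemma 8 (Product maximizers).** *If $n>m$, every maximizer of $\Lambda$ satisfies $L\le\frac43L^*$.*

*Proof.* Normalize $L^*=1$. A maximizer has no empty core. It is an equilibrium, because a strict improvement increases $\Lambda$.

Suppose that core 1 has maximal load $L>4/3$. It carries at least two tasks. Let $w$ be the weight of its lightest task, and put $y=L-w$. Then $y\le\underline\ell\le1$, so $w>1/3$. Also $y\ge L/2>2/3$.

Give a task score $0$, $1$ or $2$ according to whether its weight lies in $(0,1/3]$, $(1/3,2/3]$ or $(2/3,1]$. In an optimal assignment, every core has total score at most $2$. Core 1 has score at least $3$. Hence some other core $k$, of load $M\ge\underline\ell\ge y$, has score at most $1$.

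Add up the tasks of core $k$ in decreasing order of weight. The first weighs at most $2/3<y$, and the others weigh at most $1/3$. We obtain a set $S$ of total weight $s$, and a further task of weight $z\le1/3$, such that

$$
s<y\le s+z.
$$

Move the task of weight $w$ to core $k$. Keep $S$ there, and send all other tasks of core $k$ to core 1.

If $s+w>M$, both new loads lie strictly between $M$ and $L$. Then $\Lambda$ increases, a contradiction.

Otherwise $M\ge s+w\ge L-z>\underline\ell$, so the minimum load is attained on a third core. Send the task of weight $z$ to that core instead. The loads $(L,M,\underline\ell)$ are replaced by

$$
y+M-s-z\in[L-z,M],\qquad s+w\in[L-z,L),\qquad \underline\ell+z\in(\underline\ell,L).
$$

The sum of the three loads is unchanged, their maximum has not increased, and their minimum has strictly increased. So the old triple strictly majorizes the new one. By strict concavity of the logarithm, $\Lambda$ increases, again a contradiction. ∎

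*Proof of Theorem 3.* Stable assignments are equilibria by Lemma 3(b). If $n\le m$, every task is alone in equilibrium, and the claims are immediate. Let $n>m$, and let $\mathcal F$ be the set of assignments without empty cores. It contains all equilibria and all maximizers of $\Lambda$.

We first show that $\mathcal F$ is connected by moves within $\mathcal F$. Fix a target in $\mathcal F$. As long as some misplaced task shares its core, move that task to its target core. When this stops, every misplaced task is alone. The target has no empty core, so the misplaced tasks must permute their cores. Since $n>m$, some other core has a spare task. For each cycle of the permutation, lend the spare task to one core of the cycle, move the tasks of the cycle in turn, and return the spare task.

From outside $\mathcal F$, free moves that fill empty cores lead into $\mathcal F$. Moves within $\mathcal F$ have resistances that do not depend on $h$ when $h$ is small. So every $\alpha\in\mathcal F$ has an $\alpha$-tree whose resistance is bounded as $h\downarrow0$. A move that leaves $\mathcal F$ starts from utility $1$ and has resistance $\log(1/h)-O(1)$. For small $h$, minimum-resistance trees rooted in $\mathcal F$ therefore contain no such move.

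By (7), every move within $\mathcal F$ satisfies

$$
r_{\alpha\alpha'}-r_{\alpha'\alpha}=\log\Lambda(\alpha)-\log\Lambda(\alpha').
$$

Let $\alpha$ be stable, and let $\alpha^*$ maximize $\Lambda$. In a minimum-resistance $\alpha$-tree, the path from $\alpha^*$ to $\alpha$ stays in $\mathcal F$. Reversing this path gives an $\alpha^*$-tree and changes the resistance by $\log\Lambda(\alpha)-\log\Lambda(\alpha^*)$. Since $\alpha$ is stable, this change is nonnegative. Hence $\alpha$ maximizes $\Lambda$, and Lemma 8 applies.

For $m=2$, the two loads have a fixed sum, so maximizing their product minimizes the larger one. ∎

## 9 Conclusions

With a large slope and a small floor, APLA has the same worst-case makespan on identical cores as an arbitrary Nash equilibrium. For two and three cores, every admissible $\kappa$-payoff-dominant factor also comes within $O(\kappa)$ of that worst case. Payoff dominance in coordination games and a small makespan are therefore conflicting design goals. The algorithm itself allows better, since another factor achieves ratio $4/3$ from the same measurements.

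Three questions remain open. First, Theorem 1 lets $\zeta$ grow with the game, and we do not determine the exact ratio for a fixed slope or for PLA. Second, we do not know the best ratio attainable by an admissible factor when $m\ge3$. Third, cores of different speeds are not covered.

## Appendix A: Proof of Proposition 2

We follow the method of [11, 2]. The state $(\alpha,x,\rho)$ ranges over a compact space. Let $P$, $Q$ and $Q_\lambda$ be the one-round kernels conditioned on no tremble, exactly one tremble, and at least one tremble. All three preserve continuity of functions, so invariant measures exist. Also, $Q_\lambda\to Q$ uniformly in total variation as $\lambda\downarrow0$.

If a profile $\alpha$ is forced forever, the strategies converge geometrically to the corresponding vertices, and the aspirations follow a contracting linear recursion. The state therefore converges in law, uniformly in its initial value, to a measure $\sigma_\alpha$. Under $\sigma_\alpha$ we have $x_i=e_{\alpha_i}$ and $|\rho_i-u_i(\alpha)|\le\bar\upsilon$. In Section 5.1, "play has settled on $\alpha$" means that the state has law $\sigma_\alpha$.

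Let $U_\delta$ be the set of states in which every player gives probability at least $1-\delta$ to one action. Choose $K$ with $(1-\epsilon\underline\phi)^K\le\delta$. Under $P$, from any state, all players repeat their initially most likely actions for $K$ rounds with probability at least $|\mathcal A|^{-K}$. This leads into $U_\delta$, so the hitting time of $U_\delta$ has uniformly geometric tails.

From $U_\delta$, the probability that anyone ever deviates from the dominant action is at most

$$
\sum_{t\ge0}n\delta(1-\epsilon\underline\phi)^t=\frac{n\delta}{\epsilon\underline\phi}.
$$

Outside this event, the process agrees with the forced one. Letting $\delta\downarrow0$ shows that, almost surely, some profile is eventually repeated forever. It also shows that $P^tf\to\Pi f$ uniformly for every continuous $f$, where

$$
\Pi(z,\cdot)=\sum_\alpha\mathbb P_z[\alpha\text{ is eventually repeated forever}]\;\sigma_\alpha .
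$$

In particular, $\Pi f$ is continuous.

Put $\chi=1-(1-\lambda)^n$. An invariant measure satisfies $\mu_\lambda=(1-\chi)\mu_\lambda P+\chi\mu_\lambda Q_\lambda$, and hence

$$
\mu_\lambda=\mu_\lambda Q_\lambda\sum_{t\ge0}\chi(1-\chi)^tP^t .
$$

Every weak limit point $\mu$ as $\lambda\downarrow0$ therefore satisfies $\mu=\mu Q\Pi$. So $\mu$ is a mixture of the measures $\sigma_\alpha$.

After one tremble from $\sigma_\alpha$, the other players remain pure, and the trembler uses at most two actions. The weights of the mixture are therefore stationary for $\hat P$. Finally, every move satisfies

$$
\breve P_{\alpha\alpha'}\ge\prod_{t\ge1}\big(1-(1-\epsilon\underline\phi)^t\big)>0.
$$

Hence $\hat P$ is irreducible, and the limit is unique. ∎

## Appendix B: Proof of Lemma 1

For $0\le x<1$, define

$$
H(x,\theta)=e^{\theta q(1-x)}-1-(1-x)\,\frac{1-e^{-\theta px}}{x},
$$

where the fraction equals $\theta p$ at $x=0$. The left side of (1) is $1+xH(x,\theta)$.

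As a function of $\theta$, $H$ is strictly convex and tends to infinity. It vanishes at $0$, where its slope is $(1-x)(q-p)<0$. So it has a unique positive root $\theta(x)$. It is negative on $(0,\theta(x))$ and positive beyond $\theta(x)$.

This sign change shows that the root is continuous in $(x,p,q)$, including at $x=0$. The root tends to $0$ as $(p,q)$ approaches the diagonal, where $H>0$ for all $\theta>0$. Since $H$ is strictly decreasing in $p$ and strictly increasing in $q$, the root has the opposite monotonicities.

Dropping the second term of (1) gives

$$
q\,\theta(x)\le\frac{\log(1/x)}{1-x},
$$

and the right side has integral $\pi^2/6$. Hence $V$ is finite, and it is continuous by dominated convergence. Rescaling $\theta$ in (1) gives $V(p,q)=V(1,q/p)/p$.

Finally, $\vartheta=q\theta(x)$ is the positive solution of

$$
xe^{\vartheta(1-x)}+(1-x)e^{-\vartheta xp/q}=1.
$$

It increases as $q\downarrow0$, so the second term vanishes and $\vartheta\uparrow\log(1/x)/(1-x)$. Monotone convergence gives the stated limit. ∎

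## Appendix C: Proof of Lemma 2

Let $a$ and $b$ be the mover's old and new utilities, and let $\rho_t$ be its aspiration. Let $x_t$ be its probability of the new action, $t$ rounds after the tremble. Then $\epsilon\underline\phi\le x_0=O(\epsilon)$. By Appendix A, $x_t$ converges to $0$ or $1$, and $\breve P_{\alpha\alpha'}=\mathbb P[x_t\to1]$.

### C.1 Free moves

The conditional drift of $x_t$ is

$$
\epsilon\,x_t(1-x_t)\;\mathbb E_\upsilon\big[\phi(b+\upsilon,\rho_t)-\phi(a+\upsilon,\rho_t)\big].
$$

This is nonnegative when $b\ge a$. Hence $\breve P_{\alpha\alpha'}\ge\mathbb E x_0\ge\epsilon\underline\phi$, which proves both claims for free moves.

### C.2 Costly moves: a one-step estimate

Let $b<a$. Put $p=\phi(a,a)$, $q=\phi(b,a)$ and $V=V(p,q)$. Let $K_t$ count the plays of the new action, including the tremble. The aspiration recursion gives

$$
|\rho_t-a|\le\bar\upsilon+\epsilon\nu(a-b)K_t. \tag{8}
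$$

Fix $\eta\in(0,1/4)$ and put $F_\pm(x)=(1\pm\eta)\int_0^x\theta(y)\,dy$. For $F=F_\pm$ and $\gamma\ge0$, we claim that

$$
\mathbb E\Big[e^{(F(x_{t+1})-F(x_t))/\epsilon+\gamma(K_{t+1}-K_t)}\,\Big|\,\text{past}\Big]=1+x_t\big(H(x_t,F'(x_t))+\Delta_t\big), \tag{9}
$$

where $\Delta_t\to0$, uniformly over $x_t\le1-\eta$, as $\epsilon$, $\gamma$, $\bar\upsilon$ and $|\rho_t-a|$ tend to $0$.

To see this, apply the mean value theorem. With probability $x_t$, the exponent is $(F'(x_t)q+o(1))(1-x_t)+\gamma$. With probability $1-x_t$, it is $-(F'(x_t)p+o(1))\,x_t$. The errors are uniform, because $\phi$ is continuous and $F'$ is uniformly continuous on $[0,1-\eta/2]$. In each case the error contributes $x_t\cdot o(1)$ to the expectation, which proves (9).

### C.3 Upper bound

On $[0,1-\eta]$, the function $H(x,F_-'(x))$ is negative and bounded away from $0$. By (9), there are $\gamma,\omega>0$ such that, for small $\epsilon$ and $\bar\upsilon\le\omega/2$, the process

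$$
M_t=\exp\big(F_-(x_t)/\epsilon+\gamma K_t\big)
$$

is a supermartingale up to the first time $\tau$ at which $x_t>1-\eta$ or $|\rho_t-a|>\omega$. Also $M_0=O(1)$, and $x_t\to1$ implies $\tau<\infty$.

If $x_\tau>1-\eta$, then $M_\tau\ge e^{F_-(1-\eta)/\epsilon}$. If $|\rho_\tau-a|>\omega$, then (8) gives

$$
K_\tau\ge\frac{\omega}{2\epsilon\nu(a-b)}.
$$

Since $\nu\to0$, the same lower bound on $M_\tau$ holds for small $\epsilon$. Optional stopping yields

$$
\limsup_{\epsilon\downarrow0}\ \epsilon\log\breve P_{\alpha\alpha'}\le-F_-(1-\eta). \tag{10}
$$

### C.4 Lower bound

We bring $x_t$ to $1$ in three stages. The first two last $O(1/\epsilon)$ rounds, so (8) gives $|\rho_t-a|\le\bar\upsilon+O(\nu)$ throughout them.

*Stage 1.* Repeat the new action until $x_t\ge2\eta$. Each play in this stage adds at least $\epsilon\underline\phi/2$ to $x_t$. So at most $K=\lceil4\eta/(\epsilon\underline\phi)\rceil$ repetitions are needed. Their probability is at least

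$$
\prod_{k=1}^K\frac{k\epsilon\underline\phi}{2}\ \ge\ \Big(\frac{2\eta}{e}\Big)^K .
$$

*Stage 2.* Restart the clock. On $[\eta,1-\eta]$, the function $xH(x,F_+'(x))$ is positive and bounded away from $0$. By (9) with $\gamma=0$, there is $\gamma'>0$ such that, for small $\epsilon$ and $\bar\upsilon$, the process

$$
\exp\big(F_+(x_t)/\epsilon-\gamma't\big)
$$

is a submartingale until $x_t$ leaves $[\eta,1-\eta]$ or $\lceil F_+(1)/(\gamma'\epsilon)\rceil$ rounds have passed. Let $\psi$ be the probability that it stops above $1-\eta$. Optional stopping gives

$$
e^{F_+(2\eta)/\epsilon}\le e^{F_+(\eta)/\epsilon}+1+\psi\,e^{F_+(1)/\epsilon}.
$$

Hence $\psi\ge e^{-F_+(1)/\epsilon}=e^{-(1+\eta)V/\epsilon}$ for small $\epsilon$.

*Stage 3.* From $x_t>1-\eta$, the new action is repeated forever with probability at least

$$
\prod_{k\ge0}\big(1-\eta(1-\epsilon\underline\phi)^k\big)\ \ge\ e^{-2\eta/(\epsilon\underline\phi)} .
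$$

Multiplying the three bounds gives

$$
\liminf_{\epsilon\downarrow0}\ \epsilon\log\breve P_{\alpha\alpha'}\ge-(1+\eta)V-O\big(\eta\log(1/\eta)\big). \tag{11}
$$

The right sides of (10) and (11) both tend to $-V$ as $\eta\downarrow0$. Given $\delta$, choose first $\eta$ and then $\bar\upsilon$ sufficiently small. ∎
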